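# A Constant-Factor Approximation Algorithm for Min-Max Sum Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of dividing $n$ points of a metric space into $k$ clusters so that the largest sum of pairwise distances inside a cluster is as small as possible. We give a deterministic polynomial time algorithm whose solution is within an absolute constant factor of the optimum. The metric is arbitrary, $k$ is part of the input, and no extra clusters are used. No factor below $4/3$ is possible unless P = NP, so this determines the approximability of the problem up to the value of the constant.

Keywords: approximation algorithms, clustering, min-max objectives, linear programming.

## I. INTRODUCTION

A clustering is often only as useful as its worst cluster. The diameter is the best understood measure of a cluster, but it ignores how many points the cluster holds. The sum of pairwise distances accounts for both size and spread. This paper asks how well the largest such sum can be minimized in polynomial time.

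Let $X$ be a set of $n$ points with rational distances $d$ that satisfy the triangle inequality. Distinct points may be at distance zero. For $k\le n$, a *$k$-split* is a partition of $X$ into nonempty clusters $B_1,\dots,B_k$. Let $S(B)$ be the sum of $d(i,j)$ over the unordered pairs in $B$, and let $M(B)$ be the diameter of $B$. Table 1 lists three of the objectives studied by Gonzalez [G1], under his names.

| Name | Objective |
|---|---|
| ΣΣ | $\sum_i S(B_i)$ |
| MM | $\max_i M(B_i)$ |
| MΣ | $\max_i S(B_i)$ |

Table 1. Three objectives

Our subject is MΣ, and the *value* of a split always means $\max_i S(B_i)$. As in [G1], the problem can be posed in two ways.

(P1) The number $k$ is given, and the value is to be minimized.

(P2) A bound $w$ on the value is given, and the number of clusters is to be minimized.

Without the triangle inequality, none of the three objectives can be approximated within any constant unless P = NP [SG, G1]. For points in the plane, [G1] announces hardness of approximation for both MM and MΣ, the latter with factor 1.16. Factor 2 algorithms for metric MM followed soon afterwards [G2, HS]. For ΣΣ, Guttmann-Beck and Hassin [GH] obtained factor 2 in time $n^{O(k)}$. Bartal, Charikar and Raz [BCR] obtained a polylogarithmic factor in polynomial time, which Behsaz et al. [BFSS] improved to $O(\log n)$.

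A factor $\rho$ for ΣΣ implies a factor $k\rho$ for MΣ, so [BFSS] gives $O(k\log n)$. We know of no earlier polynomial time algorithm for MΣ whose factor is sublinear in $k$.

The closest problem in the literature is minimum-load clustering, in which a cluster costs the sum of the distances to its center [EGK, AHL, ABF]. Gamlath and Grinberg [GG] obtain a constant factor for it with $(1+\varepsilon)k$ clusters. With $k$ clusters, [HKS] reports $O(k)$ as the best known factor.

We prove that metric MΣ has a constant-factor approximation algorithm. The constant is very large, and we make no attempt to reduce it. There are two main obstacles.

First, fractional covering by clusters is a poor relaxation. The following example adapts one in [ABF]. Take $q$ pairs of groups, each group consisting of $m$ coincident points. The two groups of a pair are at distance one, and different pairs are far apart. With $k=2q-1$, the optimum is $m^2$. If $k$ divides $m$, a group together with $m/k$ points of its partner costs only $m^2/k$. Clusters of this kind cover all points fractionally with total weight $k$.

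Second, clusters of different sizes cannot replace one another. In minimum-load clustering, every center has the same budget of total distance. Here a cluster of $m$ points has a budget of about $w/m$. A cluster can disappear by giving each of its points to a different, much larger cluster, and none of these may be able to accept any of its other points.

We use several known ideas:

- replacing a cluster by a center and a size [GH, BCR];
- gathering fractional centers into bundles [CGTS];
- letting a failed rounding produce a cutting plane [CFLP, AnS], here by a system that examines nearly integral bundles, as in [DL];
- rounding fractional schedules [LST, ST].

The shift in Lemma 7 resembles those in [FL, ST]. The new ingredients are the lifting and pairing of sites in Section III and the structural result they yield, Lemma 9.

Section II sets up the relaxation. Section III constructs a family of centers, and Section IV assigns the points to them. There may be more than $k$ of these centers. Section V shows that any excess can be charged to centers that are removable, and Section VI removes enough of them. Section VII gives the theorems.

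## II. Servers and a Linear Relaxation

Fix $k$ and a bound $w>0$, and scale the distances so that $w=1/2$. We use the constants
$$\varepsilon=1/64,\qquad C=10^6,$$
and a power of ten $T^*\ge 10$ that will be fixed in Section IV. **All constants hidden in $O(\cdot)$ are absolute and do not depend on $T^*$.**

A *server* is a pair $g=(c_g,t_g)$, with a center $c_g\in X$ and a *level* $t_g>0$. Distances to a server are measured from its center. The *price* of a point $j$ at $g$ is
$$p(g,j)=t_g+d(g,j)/t_g .$$
A server of level $t\le1$ is suited to about $1/t$ points within distance $t^2$. It can also accept a single point at distance $t$.

A *weighting* is a function $\mu:X\to\mathbb R_{\ge0}$. Its *load* at $g$ is $\sum_j\mu(j)p(g,j)$. We say that $\mu$ *fits* the server $(c,t)$ if
$$\sum_j\mu(j)=O(1/t),\qquad \sum_j\mu(j)d(c,j)=O(t),\qquad d(c,j)=O(t+t^2)\ \text{ whenever }\mu(j)>0 .$$
The first two conditions together say that the load is $O(1)$.

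**Lemma 1:** Suppose we have at most $k$ servers of level at most $T^*$, each with a weighting that fits it. Suppose every point has total weight at least $\varepsilon/2$. Then a $k$-split of value $O((T^*)^2)$ can be found in polynomial time.

**Proof:** Rescale the weights of each point so that they sum to one. Loads remain $O(1)$, and every price in use is $O(T^*)$. By [LST, ST], a fractional assignment of jobs to unrelated machines can be made integral in polynomial time, raising each load by at most the largest processing time in use. So each server $(c,t)$ gets a set $B$ of load at most $\Lambda=O(T^*)$. Then
$$S(B)\le |B|\sum_{j\in B}d(c,j)\le(\Lambda/t)(\Lambda t)=\Lambda^2.$$
If there are fewer than $k$ nonempty sets, subdivide some of them. □

The *candidates* are the $n^2$ servers $(c,1/m)$ with $c\in X$ and $1\le m\le n$. A *solution* is a set $G$ of at most $k$ candidates together with a map $\gamma:X\to G$ such that
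$$d(\gamma(j),j)\le t_{\gamma(j)}\ \text{ for all } j,\qquad \sum_{j:\gamma(j)=g}p(g,j)\le2\ \text{ for all } g\in G .$$
Let $Q$ be the convex hull of the incidence vectors of the sets $G$ of all solutions.

**Lemma 2:** If there is a $k$-split of value at most $1/2$, then $Q$ is nonempty.

**Proof:** By averaging, a cluster $B$ of size $m$ contains a point $c$ with $\sum_{j\in B}d(c,j)\le 2S(B)/m\le1/m$. Map $B$ to the candidate $(c,1/m)$. □

Sections III to VI describe a polynomial time procedure that receives a rational vector $y$, indexed by the candidates. It either separates $y$ from $Q$ or produces the servers required by Lemma 1. We call $y(F)=\sum_{g\in F}y_g$ the *mass* of $F$.

Separation always arises in the same way. We write a linear system that is solvable for every vector of $Q$. If it is not solvable for the given $y$, Farkas' lemma yields an inequality that is valid on $Q$ and violated by $y$. This inequality can be found in polynomial time, and its size is polynomial in that of the system.

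The first such system, in the unknowns $x_{gj}$, is
$$\sum_g y_g\le k,\quad \sum_g x_{gj}=1,\quad 0\le x_{gj}\le y_g,\quad \sum_j p(g,j)x_{gj}\le2y_g,\quad x_{gj}=0\text{ if }d(g,j)>t_g. \tag{1}$$
From now on we assume that (1) is solvable, and we fix a solution $x$.

## III. Construction of the Sites

The construction proceeds in *rounds*. They are indexed by the powers of ten, in increasing order, from the largest one not exceeding $1/n$ up to $T^*$. Put
$$N_T(j,a)=\{\text{candidates } g:\ t_g\le T,\ d(g,j)\le aT^2\}.$$
When $d(g,j)\le t_g$, let $\tau(g,j)$ be the first round $\tau$ with $g\in N_\tau(j,1)$. Since $p(g,j)\ge\max\{t_g,\sqrt{d(g,j)}\}$, we have
$$\tau(g,j)\le1\qquad\text{and}\qquad p(g,j)\ge\tau(g,j)/10. \tag{2}$$
A *flow* is a pair $(g,j)$ with $x_{gj}>0$. We regard it as weight $x_{gj}$ placed at the point $j$.

We create servers of two kinds, *sites* and *beacons*. A beacon never changes. A site $v$ keeps its center, but its level may rise. It owns a set $F_v$ of candidates, called its *bundle*. Bundles are disjoint, and a candidate in no bundle is *free*. We use the following terms.

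- A site $v$ is *rich* if $y(F_v)\ge2$. Rich sites and beacons are *guards*.
- A site $v$ is *guarded* in round $T$ if some guard of level at least $t_v$ lies within $100T^2$ of it.
- A site $v$ is *covered* by a site $u\ne v$ if $t_u\ge t_v$ and $d(u,v)\le50t_u^2$.

The construction also uses *$T$-plans*, which are defined after Lemma 4. Informally, a $T$-plan lets a site pass most of its points to sites of lower level, so that it can work at level $T$.

Round $T$ has four steps.

1. **Lift.** While some site of level below $T$ is neither guarded nor covered and has a $T$-plan, record such a plan and raise the site's level to $T$.

2. **Claim.** Call a point $j$ *active* if the free members of $N_T(j,2)$ have mass at least $1-\varepsilon$ at the start of this step. While some active point $j$ is farther than $20T^2$ from all sites of level $T$, create the site $(j,T)$. Then consider each free candidate $g$ with $t_g\le T$ that lies within $22T^2$ of a site of level $T$. It is *claimed* by the nearest such site and joins that site's bundle. If a point $j$ has no *home* yet and a member of $N_T(j,1)$ is claimed in this step, one site claiming such a member becomes the home of $j$.

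3. **Route.** Consider each flow $(g,j)$ with $\tau(g,j)=T$. If $g$ lies in a bundle, route the flow to the owner of that bundle. Otherwise, if $j$ obtained a home in an earlier round, route the flow to that home. Otherwise discard it.

4. **Pair.** While some unguarded site $v$ of level below $T$ has a $T$-plan and is covered by a site $u$, record such a plan, call $v$ and $u$ *paired*, and create the beacon $(c_v,T)$.

Paired sites remain sites during the construction. In Section IV each pair will be replaced by its beacon.

**Lemma 3:**

(a) A covered site stays covered, and a guarded site stays guarded. Neither is lifted again. Rich sites and paired sites are guarded. No site is paired twice, and no paired site is rich.

(b) At the end of each round, every site satisfies $F_v\subseteq N_{t_v}(c_v,22)$ and $y(F_v)\ge1-\varepsilon$. After step 2 of round $T$, the sites of level $T$ are more than $20T^2$ apart, and the free members of any $N_T(j,2)$ have mass less than $1-\varepsilon$.

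(c) If $v$ has final level $s$, every member of $N_s(c_v,3)$ lies in $F_v$ or in the bundle of a site whose final level is below $s$.

**Proof:** (a) Covered and guarded sites are not lifted, and levels never decrease. A rich site guards itself, so guards never change. A beacon guards both of its paired sites. This proves all but the last sentence.

For that sentence, consider $v$ and $u$ in step 4. Being unguarded, $v$ is neither rich nor previously paired. If $u$ were rich or previously paired, there would be a guard of level at least $t_u$ within $50t_u^2$ of $u$. It would lie within $100T^2$ of $v$ and would guard $v$.

(b) Two sites lifted in round $T$ are more than $50T^2$ apart, since otherwise the first would cover the second. So all sites of level $T$ are more than $20T^2$ apart. A new site $(j,T)$ therefore claims all free members of $N_T(j,2)$. Every active point $j$ lies within $20T^2$ of a site of level $T$, so no member of $N_T(j,2)$ remains free. The remaining assertions follow from the definitions.

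(c) Such a candidate is not free after round $s$. If it is claimed in round $s$, it goes to $v$, by (b). Suppose it was claimed earlier by $u\ne v$. Then $d(u,v)\le3s^2+22(s/10)^2<20s^2$. By (b), $u$ has level below $s$ at the end of round $s$. So $u$ is covered by $v$ and keeps its level. □

**Lemma 4:**

(a) At every point, the routed flows have total weight at least $\varepsilon$.

(b) The flows routed to $v$ in round $\tau$ lie within $23\tau^2$ of $v$. Their weight is at most $20(y(F_v)+1)/\tau$, where $F_v$ is the bundle in that round.

(c) Take the flows routed to $v$ while it has level $s$, and divide their weights by $\max\{1,y(F_v)\}$, where $F_v$ is its bundle at that level. The result fits $(c_v,s)$.

**Proof:** (a) Suppose $j$ obtains its home in round $\sigma$. No flow at $j$ is discarded after that round. By the definition of a home, the candidates of its discarded flows are all still free when round $\sigma$ begins.

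If $j$ is not active in round $\sigma$, these candidates have mass less than $1-\varepsilon$. If $j$ is active, none of its flows is discarded in round $\sigma$. The candidates in question, if any, are then free members of $N_{\sigma/10}(j,2)$ after the preceding round, and Lemma 3(b) gives the same bound. If $j$ never obtains a home, apply Lemma 3(b) to the last round. In all cases the claim follows from $x_{gj}\le y_g$.

(b) A flow routed to the owner $v$ of $g$ satisfies $d(v,j)\le d(g,j)+22t_v^2\le23\tau^2$. A flow routed to a home $v$ obtained in round $\sigma<\tau$ satisfies $d(v,j)\le23\sigma^2\le\tau^2$. In the second case $g$ is a free member of $N_\tau(c_v,2)$, and such candidates have total mass less than one. By (1) and (2), the flows of round $\tau$ that involve a given $g$ have weight at most $20y_g/\tau$.

(c) Summing (b) over $\tau\ge s$ bounds the weight. For flows routed to the owner, $d(v,j)\le d(g,j)+22s^2$. Here $d(g,j)\le s$ and $\sum_jx_{gj}d(g,j)\le2sy_g$, by (1). Flows routed to the home lie within $23s^2$ of it. □

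We now define plans. Let $v$ be a site with center $c$ and level $s$. Its *core* $\nu_v$ is the weighting formed by the flows routed to $v$ in rounds before $s$, omitting every flow that lies within $24t_u^2$ of a site $u$ of level below $s$.

By Lemma 4(b), the core lies within $s^2$ of $c$. Any site that causes an omission is covered by $v$ and keeps its level. So the core does not change while $v$ stays at level $s$.

For a site $u$ of level below $s$ and a round $\tau>s$, put
$$D_u(\tau)=\max\{\tau^2,d(c,u)\}.$$
Call $u$ *eligible at $\tau$* if $D_u(\tau)\le25t_u$. Given numbers $r_u\ge0$, put
$$\Phi(\tau)=\sum_{u\text{ eligible at }\tau} r_u/D_u(\tau).$$
The number $r_u$ is a distance budget borrowed from $u$. Then $\Phi(\tau)$ estimates how many points at distance $\tau^2$ from $c$ these budgets can carry.

For $T>s$, a *$T$-plan* of $v$ consists of numbers $r_u$, one for each site of level below $s$, and a partial fractional assignment of the core to those sites. It must satisfy three conditions.

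- **(L1)** $0\le r_u\le Ct_u$.
- **(L2)** The unassigned weight is at most $C/s$. A point $j$ is assigned to $u$ only if $d(u,j)\le24t_u$. The weighted sum of the distances assigned to $u$ is at most $r_u$.
- **(L3)** $\Phi(\tau)\ge1/\tau$ for all rounds $s<\tau<T$, and $\Phi(T)\le C/T$.

The existence of a plan is a linear feasibility problem. There are $O(\log(nT^*))$ rounds, each creating at most $n$ sites. So the construction takes polynomial time.

## IV. Assigning the Points

In this section we distribute the routed flows among the sites and beacons. Unless stated otherwise, levels and bundles now have their final values. The difficulty is that plans were recorded independently, so many of them may have borrowed from the same site.

We first deal with the flows left out of cores. For each site that was lifted, consider the core used in its last lift. Give each flow omitted from that core to one site $u$ that caused its omission.

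**Lemma 5:** The flows given to $u$ in this way fit $u$.

**Proof:** They lie within $24t_u^2$ of $u$, so it suffices to bound their weight by $O(1/t_u)$.

Consider such a flow, routed to $v$ in round $\tau$. Then $d(u,v)\le23\tau^2+24t_u^2$, and the final level of $v$ exceeds both $\tau$ and $t_u$. If $\tau\le t_u$, then $u$ covers $v$ at the end of round $t_u$, which contradicts Lemma 3(a). Hence $\tau>t_u$.

For each $\tau>t_u$, at most one site $v$ can occur. Indeed, two such sites would be within $47\tau^2$ of each other, and both would be lifted after round $\tau$. But the first to be lifted would cover the other.

Since $v$ is lifted later, it is not rich in round $\tau$. By Lemma 4(b) it contributes weight at most $60/\tau$. Now sum over $\tau>t_u$. □

Consider a recorded $T$-plan of a site that then had center $c$ and level $s$. We call the server $(c,T)$ the *head* of the plan. A site $u$ that then had level below $s$ is *near* if $d(c,u)\le T^2$. Once the plan is recorded, every near site is covered or guarded, and so keeps its level.

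A *request* to a near site $u$ consists of a point $j$, a weight, and a *length* $\ell$ satisfying
$$\max\{t_u^2,d(u,j)\}\le\ell\le50t_u .$$
Its *volume* is its weight times its length. Requests to $u$ of total volume $O(t_u)$ form a weighting that fits $u$.

**Lemma 6:** Let $\mu$ be either the core of this plan, or a weighting that fits $(c,a)$ for some round $a$ with $s\le a\le T$. Then $\mu$ can be divided into a weighting that fits the head and requests to near sites, with volume $O(r_u)$ at each $u$.

Each request to $u$ has length at least $2D_u(10s)$, except that a request from a point $j$ of the core may instead have length $d(u,j)$. This exception occurs only when $\mu$ is the core.

**Proof:** Suppose first that $\mu$ fits $(c,a)$. Give each point $j$ the *class* $\tau$, where $\tau$ is the least power of ten with $\tau>a$ and $d(c,j)\le\tau^2$. Class $\tau$ has weight $w_\tau=O(a/\tau^2)$. For $\tau=10a$ this follows from the bound on total weight, and for larger $\tau$ from the bound on total distance.

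The classes $\tau\ge T$ stay at the head. They have weight $O(1/T)$ and total distance $O(a)$, so they fit it.

For a class $\tau<T$, send to each site $u$ eligible at $\tau$ the fraction
$$\frac{r_u}{D_u(\tau)\Phi(\tau)}\le\frac{\tau r_u}{D_u(\tau)}$$
of each weight, with length $2D_u(\tau)$. The volume sent to $u$ is at most $\sum_{\tau>a}2w_\tau\tau r_u=O(r_u)$.

If a recipient $u$ is not near, then $D_u(\tau)=d(c,u)=D_u(T)$. So $u$ is eligible at $T$, and the weight sent to it is $O(r_u/D_u(T))$. By (L3), all such weight totals $O(1/T)$. It lies within $T^2$ of $c$, so we keep it at the head instead.

Now let $\mu$ be the core. Its unassigned part fits $(c,s)$ and is treated as above. Weight at $j$ assigned to a near site $u$ becomes a request of length $d(u,j)$. This length exceeds $24t_u^2$ by the definition of the core.

If weight at $j$ is assigned to a site $u$ that is not near, then
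$$100s^2\le T^2<d(c,u)\le s^2+24t_u.$$
So $u$ is eligible at $T$, and $d(u,j)\ge D_u(T)/2$. All such weight totals at most $2\Phi(T)=O(1/T)$, and we keep it at the head. □

The next lemma lets the head of a plan repay, to later plans, the budget that it borrowed.

**Lemma 7:** Consider a sequence of recorded plans, each with requests of volume $O(r_u)$ at each of its near sites $u$. Assume the following.

(∗) If a $T$-plan and a later plan both have requests to $u$, then all requests of the later plan to $u$ have length at least $2T^2$.

Then the requests can be redistributed so that each site $u$ retains volume $O(t_u)$ and each head receives a weighting that fits it.

**Proof:** By (L1), there is $V_u=O(t_u)$ that bounds the volume of any single plan at $u$. Lay out the requests to $u$ on the half-line $[0,\infty)$, plan after plan. Each request occupies a half-open interval as long as its volume.

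The part in $[0,V_u)$ stays at $u$. The part at position $\theta\ge V_u$ goes to the head of the plan that occupies position $\theta-V_u$. This is a strictly earlier plan.

The head $(c,T)$ of a plan receives from $u$ at most the volume that the plan itself placed there, which is $O(r_u)$. If it receives anything, then (∗) gives $2T^2\le50t_u$. So $u$ is eligible at $T$, with $D_u(T)=T^2$. The total volume received is therefore $O(T^2\Phi(T))=O(T)$.

Each request received has $\ell\ge2T^2$, and its point lies within $\ell+T^2\le2\ell\le100T$ of $c$. These bounds show that the weighting received fits $(c,T)$. □

Call a site *ordinary* if it is neither rich nor paired and its level is below $T^*$.

**Lemma 8:** Take the ordinary sites, the beacons, and $\lfloor y(F_v)/2\rfloor$ copies of each rich site $v$. If $T^*$ is a large enough constant, these servers can be given weightings that fit them, so that every point has total weight at least $\varepsilon/2$.

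**Proof:** There are three stages.

*First, we assign all routed flows to sites.* Flows routed to a site at its final level stay there. For a rich site they are divided evenly among its copies. They fit by Lemma 4(c).

Suppose $v$ was last lifted from level $s$ to level $T$. Its other flows are of three kinds:

- flows routed while it had level $s$, which fit $(c_v,s)$ because $v$ was not rich then;
- its core at level $s$;
- flows omitted from that core.

Lemma 5 handles the third kind. Apply Lemma 6 to the first two, using the plan of the last lift. Then apply Lemma 7 to all these plans, in the order in which they were recorded.

To verify (∗), let the last lift of $v$, to level $T$, precede the last lift of $v'$, from level $s'$. Suppose both have requests to $u$, so that $d(u,v)\le T^2$.

- If $T<s'$, the core of $v'$ is farther than $24T^2$ from $v$, and hence farther than $23T^2$ from $u$. The other requests of $v'$ have length at least $200s'^2$.
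- If $T\ge s'$, then $d(v,v')>50T^2$, because $v$ did not cover $v'$. So $d(u,v')>49T^2$, and requests of either type have length at least $48T^2$.

*Second, we empty the sites of level $T^*$.* By (2), no flow is routed in round $T^*$. These sites receive nothing in Lemma 5. They also receive nothing in Lemma 7, since every request has length at most $50t_u\le T^*/2$.

So such a site holds only what it kept in Lemma 6. This has weight $O(1/T^*)$, and it lies within distance $23$ of the site, by Lemma 4(b). Fix $T^*$ so that this weight is at most $\varepsilon/2$, and discard it. These sites are more than $20(T^*)^2$ apart, so each point loses at most $\varepsilon/2$. By Lemma 4(a), it keeps at least $\varepsilon/2$.

*Third, we replace each pair by its beacon.* Suppose $v$ was paired in round $T$ with the covering site $\bar v$. The weighting of $v$ fits $(c_v,t_v)$. Since $d(v,\bar v)\le50t_{\bar v}^2$, the weighting of $\bar v$ fits $(c_v,t_{\bar v})$. Apply Lemma 6 to both, using the plan of the pairing. Then apply Lemma 7 to the plans of all pairings, in the order recorded.

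To verify (∗), suppose a pairing in round $T$ and a later pairing in round $T'$ share a near site. Let $v'$ be the site whose plan was recorded in the later pairing. The first beacon lies within $2T'^2$ of $v'$ but did not guard it. Hence $T<t_{v'}$, and the later requests have length at least $200t_{v'}^2$.

It remains to handle requests retained at a site $u$ that is itself paired. Suppose such a request comes from the plan of $v'$, recorded in round $T'$. Since $t_u<t_{v'}$, the site $u$ does not belong to that pair. The beacon of $v'$ guards $u$ and every site that $u$ covers, so $u$ was not paired later.

Thus $u$ was paired earlier, with a beacon of some level $T\ge t_u$ lying within $50t_u^2$ of $u$. That beacon lies within $2T'^2$ of $v'$ but did not guard it, so $T<t_{v'}$. Hence every request retained at $u$ has length $\ell\ge50T^2$, and its point lies within $2\ell$ of the beacon of $u$. These requests have total volume $O(t_u)=O(T)$, so they fit that beacon. We move them there.

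Every server has received a bounded number of weightings that fit it, so their sum fits it too. □

## V. Sites Left Vacant by a Solution

An ordinary site may have mass slightly less than one, so Lemma 8 may use more than $k$ servers. In this section we keep the sites fixed and ask how an arbitrary solution can do without one of them. The answer gives our second linear system.

Let $v$ be ordinary, with level $s$. Let $H_v$ be the last round $T\ge s$ at the end of which $v$ is unguarded. If there is none, put $H_v=s$. Then
$$H_v<T^*\ \Longrightarrow\ \text{some guard with level in }[s,10H_v]\text{ lies within }10^4H_v^2\text{ of }v. \tag{3}$$
Define
$$\beta_v=\min\{s,H_v^2/25\},\qquad q_v(u)=t_u+\frac{s^2+d(u,v)}{t_u}\ge2s .$$
Let $W(v)$ be the set of ordinary sites $u\ne v$ with $t_u\ge\beta_v$ and $d(u,v)\le25t_u$.

Now fix any solution $(G,\gamma)$. Process all sites in order of nondecreasing level. When $u$ is processed, there are two cases.

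- If $G\cap F_u$ has no untaken member, call $u$ *vacant*.
- Otherwise choose an untaken member $g_u$, called the *principal* of $u$. Then $u$ *takes* every untaken $g\in G$ that lies in $F_u$, or that satisfies $t_g\le t_u$ and $d(g,g_u)\le t_u^2$.

Every candidate taken by $u$ lies in $N_{t_u}(c_u,23)$. A member of $G$ is *spare* unless it is the principal of an ordinary site.

The *load of $v$ on a set* $G'\subseteq G$ is
$$\sum_{j:\gamma(j)\in G'}\nu_v(j)\,p(\gamma(j),j),$$
where $\nu_v$ is the core at the final level of $v$. Let $e_{vu}$ be the load of $v$ on $\{g_u\}$, with $e_{vu}=0$ if $u$ is vacant.

**Lemma 9:** Let $v$ be a vacant ordinary site of level $s$ with $H_v>s$. Then either the load of $v$ on the spare candidates is at least $256$, or
$$\sum_{u\in W(v)}e_{vu}/q_v(u)\ge1/s .$$

**Proof:** Suppose both fail. We shall construct a $T$-plan of $v$ for some $T$ with $s<T\le H_v$, using only sites whose final level is below $s$. This plan is available throughout round $T$, and $v$ is unguarded throughout that round. So $v$ would be lifted in step 1 or, if covered, paired in step 4. Either contradicts the choice of $v$.

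Write $H$, $\beta$ and $q$ for $H_v$, $\beta_v$ and $q_v$. Consider a point $j$ of the core, and let $g=\gamma(j)$. Call $j$ *anchored at $u$* if $g$ is taken by $u$ and $t_u\le\tau(g,j)$. If $j$ is not anchored anywhere, call it *loose*.

*Claim: The loose points have weight at most $259/s$.*

We first show that $\tau(g,j)\le s$ implies that $j$ is anchored. In this case $g\in N_s(c_v,2)$. By Lemma 3(c) and the vacancy of $v$, some site $u\ne v$ with $t_u\le s$ takes $g$.

Suppose $t_u=s$. Then $g\notin F_u$ by Lemma 3(c), so $d(g,g_u)\le s^2$. This puts $g_u$ in $N_s(c_v,3)\cap F_u$, contrary to Lemma 3(c). Hence $t_u<s$. The definition of the core gives $d(u,j)>24t_u^2$. So $d(g,j)>t_u^2$, and $j$ is anchored at $u$.

A loose point therefore has $\tau=\tau(g,j)\ge10s$, and $p(g,j)\ge s$ by (2). The loose points mapped to spare candidates thus have weight at most $256/s$.

Any other loose point is mapped to a principal $g_u\in N_\tau(c_v,2)$ with $t_u>\tau$. For each $\tau$ there is at most one such principal. Indeed, two of them would be within $4\tau^2$ of each other, and the site processed first would have taken both. By (2), these points have weight at most $\sum_{\tau\ge10s}20/\tau\le3/s$. This proves the claim.

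If $j$ is anchored at $u$, then $t_g\le t_u\le\tau(g,j)\le1$. Hence
$$d(u,j)\le24t_u,\qquad p(u,j)\le24t_u+d(g,j)/t_g\le241\,p(g,j). \tag{4}$$
Let $\lambda_u=\sum\nu_v(j)p(\gamma(j),j)$, summed over the points anchored at $u$. All candidates taken by $u$ except possibly one are spare, so $\lambda_u\le258$.

Call $u$ *wide* if $\lambda_u>0$ and $t_u\ge\beta$. A wide site has $t_u\ge s^2$, because either $s\le t_u\le1$ or $t_u\ge H^2/25\ge4s^2$. So $d(u,v)\le s^2+24t_u\le25t_u$, and every wide ordinary site lies in $W(v)$. Our two suppositions and the bound $q(u)\ge s$ give
$$\sum_{u\text{ wide}}\lambda_u/q(u)\le257/s. \tag{5}$$

Call a wide site *close* if $t_u<s$ and $d(u,v)\le2s^2$, and *distant* otherwise. If $j$ is anchored at a distant site $u$, then $p(u,j)\ge q(u)/4$. To see this, note that $d(u,v)>2s^2$ implies $d(u,j)\ge(s^2+d(u,v))/3$. In the remaining case $t_u\ge s$, so $q(u)\le4t_u$. By (4) and (5), the points anchored at distant sites have weight at most $964\cdot257/s$.

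Leave these points and the loose points unassigned. Their total weight is less than $C/s$. Assign every other point of the core to the site $u$ at which it is anchored. Such a site has $t_u<s$. Put $r_u=241\lambda_ut_u$ for these sites, and $r_u=0$ for all others. Conditions (L1) and (L2) follow from (4).

A site that is eligible at $H$ has $t_u\ge H^2/25\ge\beta$. If its budget is positive, it is therefore wide and close. A close site has $q(u)\le4s^2/t_u$. By (5), the budgets of the close sites sum to at most $964\cdot257\,s\le Cs$. Consequently
$$\Phi(H)\le Cs/H^2\le C/H .$$
Let $T$ be the first round after $s$ with $\Phi(T)\le C/T$. Then $T\le H$, and (L3) holds. This is the promised plan. □

Introduce nonnegative unknowns $a_v$, $z_v$ and $\xi_{vu}$, for ordinary $v$ and $u\in W(v)$. Consider the following system, in which $v$ always ranges over ordinary sites.
$$1-y(F_v)\le a_v+z_v\le1, \tag{6}$$
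$$\sum_v(1-a_v-z_v)+128\sum_va_v\le k, \tag{7}$$
$$\xi_{vu}\le2z_v,\qquad \sum_{v}\xi_{vu}\le2, \tag{8}$$
$$\sum_{u\in W(v)}\xi_{vu}/q_v(u)\ge z_v/t_v\qquad\text{if }H_v>t_v. \tag{9}$$
We put $\xi_{vu}=0$ when $u\notin W(v)$.

**Lemma 10:** With the sites, bundles and all coefficients held fixed, the system (6)–(9) is solvable when $y$ is replaced by any vector of $Q$.

**Proof:** By convexity, it suffices to consider the incidence vector of a solution $(G,\gamma)$.

Set $a_v=1$ if $v$ is vacant and its load on the spare candidates is at least $256$. For every other vacant $v$, set $z_v=1$ and $\xi_{vu}=e_{vu}$ for $u\in W(v)$. Set all remaining unknowns to zero.

A site with $G\cap F_v=\emptyset$ is vacant, which gives (6). Lemma 9 gives (9).

Different cores consist of different flows, so $\sum_v\nu_v(j)\le1$ for every $j$. Hence the loads of all sites on one member of $G$ sum to at most two. This gives (8). It also shows that there are at least $128\sum_va_v$ spare candidates. The number of other members of $G$ is $\sum_v(1-a_v-z_v)$, which gives (7). □

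If (6)–(9) is not solvable for the given $y$, we have separated $y$ from $Q$. Otherwise we fix a solution of the system and continue.

## VI. Reducing the Number of Servers to k

**Lemma 11:** Given a solution of (6)–(9), the servers required by Lemma 1 can be found in deterministic polynomial time.

**Proof:** Let $n_0$ be the number of servers in Lemma 8. For ordinary $v$, put
$$\zeta_v=\min\{\varepsilon,z_v\},\qquad \delta_v=\max\{0,1-y(F_v)\}.$$

*The excess.* The two bundles of a pair have total mass at least $2(1-\varepsilon)$, and $2(1-\varepsilon)^2\ge1$. A rich site uses at most $(1-\varepsilon)y(F_v)$ copies. Since bundles are disjoint, (1) gives
$$(1-\varepsilon)k\ge n_0-\sum_{v\text{ ordinary}}(\varepsilon+\delta_v).$$
Add $\varepsilon$ times (7). Since $128\varepsilon=2$, we obtain
$$k\ge n_0-\sum_v(\delta_v+\varepsilon a_v+\varepsilon z_v-2a_v).$$
By Lemma 3(b) and (6), we have $\delta_v\le a_v+\zeta_v$ and $\varepsilon z_v\le\zeta_v$. Therefore
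$$n_0\le k+2\sum_v\zeta_v. \tag{10}$$

*Choosing the sites to close.* Put $\eta_{vu}=\xi_{vu}/z_v\le2$, with $\eta_{vu}=0$ if $z_v=0$. If $z_v>0$ and $H_v>t_v$, let $\pi_{vu}$ be the probability distribution on $W(v)$ proportional to $\eta_{vu}/q_v(u)$. Otherwise put $\pi_{vu}=0$. By (9),
$$\pi_{vu}\le t_v\eta_{vu}/q_v(u). \tag{11}$$

For ordinary $v$, let $I_v$ be independent zero-one variables with means $8\zeta_v\le1/8$. Put
$$b_v=\sum_{u\in W(v)}\pi_{vu}\Bigl(I_u+\frac1{128}\sum_{v'\ne v}I_{v'}\eta_{v'u}\Bigr),\qquad Z=\sum_vI_v(1-2b_v).$$
By (8), the inner sum has mean at most $16$. So $b_v$ has mean at most $1/4$. It is also independent of $I_v$. Hence $\mathbb E Z\ge4\sum_v\zeta_v$.

The polynomial $Z$ is multilinear and of degree two. We can therefore fix the variables one at a time without decreasing its conditional mean, and obtain $Z\ge4\sum_v\zeta_v$.

*Close* every site with $I_v=1$ and $b_v\le1/2$. The number $n_1$ of closed sites is at least $Z$.

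*Reassigning their points.* Let $v$ be closed, with level $s$ and weighting $\mu$. We divide $\mu$ into a part sent to $W(v)$ and a part sent to a guard given by (3). Write $H=H_v$.

- If $H=s$, send everything to the guard. The guard has level in $[s,10s]$ and lies within $O(s^2)$ of $v$, so $\mu$ fits it.

- If $H>s$ and $\beta_v=s$, send everything to $W(v)$. This includes the case $H=T^*$.

- Otherwise $\beta_v=H^2/25$ and $H<T^*$. Send the points within $H^2$ of $v$ to $W(v)$, and the rest to the guard. Let $a\in[s,10H]$ be the level of the guard. The part sent to it has weight $O(s/H^2)=O(1/a)$, and each distance grows by at most a constant factor. So this part fits the guard.

Call $u\in W(v)$ *available to $v$* if $I_u=0$ and $\sum_{v'\ne v}I_{v'}\eta_{v'u}\le128$. When $H>s$, the inequality $b_v\le1/2$ shows that the available sites carry at least half of the distribution $\pi_{vu}$. Spread the part sent to $W(v)$ over them, in proportion to $\pi_{vu}$.

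The whole of $\mu$ would have load $O(q_v(u)/s)$ at $u$. By (11), the share that $u$ actually receives has load $O(\eta_{vu})$. A site that is available to some $v$ satisfies $\sum_{v'}I_{v'}\eta_{v'u}\le130$. Its total additional load is therefore $O(1)$.

Also, $t_u\ge\beta_v$ and $d(u,v)\le25t_u$, so each point received lies within $O(t_u+t_u^2)$ of $u$. Thus the new weighting fits $u$.

Finally, guards are never closed. If a guard receives parts from $h$ closed sites, make $\lfloor h/2\rfloor$ further copies of it. The parts can then be placed with at most two on any copy. By (10), the number of servers is now at most
$$n_0-n_1+n_1/2\le n_0-2\sum_v\zeta_v\le k .$$
No point has lost any weight. □

## VII. The Approximability of the MΣ Problem

**Theorem 1:** There are an absolute constant $A$ and a deterministic polynomial time algorithm with the following property. Given a finite metric space, an integer $k\le n$ and a rational $w>0$, the algorithm either finds a $k$-split of value at most $Aw$, or correctly reports that no $k$-split has value at most $w$.

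**Proof:** Scale so that $w=1/2$. Given $y$, first solve (1). Then construct the sites, solve (6)–(9), and apply Lemmas 8, 11 and 1. In polynomial time, this procedure either separates $y$ from $Q$ or finds a $k$-split of value $O((T^*)^2)$. The latter bound is an absolute constant.

The polytope $Q$ has zero-one vertices. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or establishes that it is empty, in oracle-polynomial time [GLS, Chapter 6]. Run this method with our procedure as the oracle, and stop as soon as a split is found.

If the method returns a point of $Q$, apply the procedure to that point. It cannot be separated, so a split is found. If the method reports that $Q$ is empty, Lemma 2 shows that no $k$-split has value at most $w$. □

**Theorem 2:** Metric MΣ clustering in the form (P1) has a deterministic polynomial time $2A$-approximation algorithm. In the form (P2), one can find in polynomial time a split of value at most $Aw$ that has no more clusters than any split of value at most $w$.

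**Proof:** Splits of value zero are found by grouping the points that are at distance zero. If the optimum of (P1) is positive, it lies between the least positive distance $d_0$ and $S(X)$. Apply Theorem 1 with $w=d_0,2d_0,4d_0,\dots$. The first success occurs with $w$ at most twice the optimum.

For (P2), apply Theorem 1 with $k=1,2,\dots$, and stop at the first success. □

A constant factor is the most that can be expected. The following observation uses the edge weights of Lemma 1 of [G1], and we include it for completeness.

**Theorem 3:** It is NP-hard to approximate metric MΣ clustering within any factor below $4/3$.

**Proof:** Deciding whether a graph on $3k$ vertices can be partitioned into triangles is NP-complete [GJ]. Put adjacent vertices at distance one and all other pairs at distance two. A partition into triangles has value three. Every other $k$-split contains either a cluster of at least four points or a triple that is not a triangle. Its value is therefore at least four. □
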